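# A ceiling on Jacobian reuse for convex-constrained equations under a Hölderian local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Chen and Tang obtained convergence orders up to $\gamma(v+\gamma+\gamma v)$ for the modified Levenberg-Marquardt (MLM) method, where $\gamma$ is the order of the error bound and $v$ is the Hölder exponent of the Jacobian. We study equations with a convex constraint and $1/(1+v)<\gamma<1$. The $m$-step MLM method then has order $\vartheta_m=\gamma^m+v(\gamma+\cdots+\gamma^m)$, and $\vartheta_2$ is their exponent. We prove that no deterministic method with the same pattern of evaluations has a larger order valid in all dimensions, even with unlimited memory and complete knowledge of the constraint set. For every $\theta>\gamma v/(1-\gamma)$, the worst-case order remains at most $\theta$ when $n/C$ function values are allowed per Jacobian, where $n$ is the dimension and $C=C(\gamma,v,\theta)$. Without constraints, the same hypotheses imply the ordinary local error bound, and these barriers disappear.

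**Keywords:** constrained nonlinear equation, Levenberg-Marquardt method, Hölderian local error bound, lower bound, Jacobian reuse

**MSC 2020:** 65H10, 65K05, 65Y20, 90C30

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable with Jacobian $J$, and let $\Omega\subset\mathbb R^n$ be closed and convex. Our subject is the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

whose solution set $X^*$ is assumed nonempty. Norms are Euclidean or spectral, and $N(x,b)$ is the closed ball of radius $b$ about $x$. We abbreviate $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg-Marquardt (LM) method takes the step $d$ that minimizes $\|F_k+J_kd\|^2+\lambda_k\|d\|^2$ subject to $x_k+d\in\Omega$. Its local theory rests on the following condition.

**Definition 1.1.** Problem (1.1) has a Hölderian local error bound of order $\gamma\in(0,1]$ at $x^*\in X^*$ if, for some $b,c>0$,

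$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad x\in\Omega\cap N(x^*,b). \tag{1.2}$$

When $\gamma=1$ and $J$ is Lipschitz continuous, the LM method with a suitable $\lambda_k$ converges quadratically, both without constraints [2,3] and with them [4]. For $\Omega=\mathbb R^n$, Fan showed that a second step with the same Jacobian gives order three [5], and that $m$ steps give order $m+1$ [6]. Thus one Jacobian per iteration suffices for an arbitrarily high order.

Convergence rates for $\gamma<1$ have been studied in [7–11]. Zheng, Chen and Tang [1] treated Fan's two-step MLM method with $\Omega=\mathbb R^n$, $\lambda_k=\mu_k\|F_k\|^\alpha$ and a Jacobian that is Hölder continuous of order $v$. For $\gamma(1+v)>1$, the best order in [1, Theorem 3.6] is $\gamma(v+\gamma+\gamma v)$, reached when $v\le\alpha\le2\gamma v$. It is the term $\vartheta_2$ of the sequence

$$\vartheta_0=1,\qquad \vartheta_{j+1}=\gamma(v+\vartheta_j). \tag{1.3}$$

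This sequence increases strictly when $\gamma(1+v)>1$. If also $\gamma<1$, it has the finite limit

$$\vartheta_\infty=\frac{\gamma v}{1-\gamma}. \tag{1.4}$$

For example, $v=1$ and $\gamma=2/3$ give $\vartheta_1=4/3$, $\vartheta_2=14/9$ and $\vartheta_\infty=2$.

We ask whether the loss of a factor $\gamma$ at every step can be avoided. Without constraints it can (Proposition 2.4). With a convex constraint it cannot: for $1/(1+v)<\gamma<1$ and deterministic methods, we prove the following.

* The best dimension-independent order is $\vartheta_m$ if each iteration evaluates $F$ and $J$ at one point and $F$ at $m-1$ further points (Theorems 2.3 and 3.5).
* For each $\theta>\vartheta_\infty$, even $n/C$ function values per Jacobian cannot guarantee an order above $\theta$, where $C=C(\gamma,v,\theta)$ (Theorem 3.6).
* If the number of function values may depend on the accuracy $\varepsilon$ but not on $n$, the local problem needs $(1+o(1))\log\log(1/\varepsilon)/\log\vartheta_\infty$ Jacobians, and this many suffice (Corollary 3.7). For $\gamma=1$, a single Jacobian suffices.

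Classical results on maximal order [12,13] concern regular zeros of smooth equations, and complexity lower bounds for Gauss-Newton methods are studied in [14]. We know of no earlier bound for arbitrary methods that exhibits (1.3) or (1.4). Our proofs use the resisting oracle technique of Nemirovski and Yudin [15], including the device of hiding information in directions orthogonal to the queries. The new ingredient is a convex set that is disclosed to the method in advance and still accommodates every later choice of the oracle.

Section 2 gives the algorithm and its order, and explains the role of the constraint. Section 3 contains the lower bounds, and Section 4 concludes.

## 2 An MLM algorithm for constrained equations

We combine the subproblem of [4] with the Jacobian reuse of [5,6].

**Algorithm 2.1.** Given $x_1\in\Omega$, an integer $m\ge1$ and $0<\underline\mu\le\overline\mu$, set $k:=1$.

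Step 1. If $F_k=0$, stop. Otherwise choose $\mu_k\in[\underline\mu,\overline\mu]$, and set $\lambda_k=\mu_k\|F_k\|^{2\gamma v}$ and $y_0=x_k$.

Step 2. For $j=0,\dots,m-1$, compute

$$y_{j+1}=\arg\min_{y\in\Omega}\ \|F(y_j)+J_k(y-y_j)\|^2+\lambda_k\|y-y_j\|^2. \tag{2.1}$$

Step 3. Set $x_{k+1}=y_m$ and $k:=k+1$, and return to Step 1.

**Assumption 2.2.** The bound (1.2) holds, $0<v\le1$, $\gamma(1+v)>1$, and for some $\kappa>0$,

$$\|J(x)-J(y)\|\le\kappa\|x-y\|^v,\qquad x,y\in N(x^*,b).$$

The upper bound follows from the comparison argument of [2,4].

**Theorem 2.3.** *Under Assumption 2.2, there are $C,\delta>0$, depending only on $\gamma,v,b,c,\kappa,m,\underline\mu,\overline\mu$, with the following property. If $x_1\in\Omega\cap N(x^*,b/4)$ and $\|F_1\|\le\delta$, then Algorithm 2.1 stops at, or converges to, some $\bar x\in X^*$, and*

$$\|F_{k+1}\|\le C\|F_k\|^{\vartheta_m}\le\tfrac12\|F_k\|,\qquad \|x_k-\bar x\|\le C\|F_k\|^\gamma. \tag{2.2}$$

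**Proof.** Suppose that $x_k\in N(x^*,b/2)$ and that $D=\|F_k\|^\gamma$ is small. Put $D_j=\|F(y_j)\|^\gamma$. We show by induction on $j\le m$ that

$$\|y_j-x_k\|\le CD,\qquad D_j\le CD^{\vartheta_j}, \tag{2.3}$$

where $C$ may increase at each of the $m$ steps. The case $j=0$ is immediate.

Let $\bar y_j$ be a solution nearest to $y_j$. Then $\|\bar y_j-y_j\|\le D_j/c$. Within distance $O(D)$ of $x_k$, the Jacobian differs from $J_k$ by $O(D^v)$. Since $\lambda_k=\mu_kD^{2v}$, the objective in (2.1) at $\bar y_j$ is at most $CD^{2v}D_j^2$. Hence

$$\|y_{j+1}-y_j\|\le CD_j,\qquad \|F(y_j)+J_k(y_{j+1}-y_j)\|\le CD^vD_j.$$

It follows that $\|F(y_{j+1})\|\le CD^vD_j$, which gives (2.3) for $j+1$.

Taking $j=m$ gives the first part of (2.2) for small $\delta$, together with $\|x_{k+1}-x_k\|\le C\|F_k\|^\gamma$. These step bounds decrease geometrically and sum to $O(\delta^\gamma)$. The iterates therefore stay in $N(x^*,b/2)$ and converge as stated. □

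For $\Omega=\mathbb R^n$ and $m=2$, these are the steps of [1, Algorithm 2.1] with $\alpha=2\gamma v$. The actual and predicted reductions used there both equal $\|F_k\|^2+O(\|F_k\|^{2\vartheta_1})$, so its ratio test accepts every step when $\delta$ is small.

The next proposition shows that a lower bound depending on $\gamma$ requires a constraint. The case of an isolated solution is [9, Proposition 1]. A related rank result for $\gamma=1$ is in [16].

**Proposition 2.4.** *If Assumption 2.2 holds with $\Omega=\mathbb R^n$, then it also holds with $\gamma=1$, after changing $b$ and $c$.*

**Proof.** Let $z\in X^*\cap N(x^*,b/2)$, and let $\sigma>0$ be a singular value of $J(z)$, with right and left unit singular vectors $a,a'$. Define $t$ by $\sigma=8\kappa t^v$, and suppose that $t\le b/4$. For $y\in N(z+ta,t/2)$,

$$a'^TF(y)\ge\sigma t/2-\kappa(3t/2)^{1+v}>0.$$

Thus $\operatorname{dist}(z+ta,X^*)\ge t/2$, whereas $\|F(z+ta)\|\le9\kappa t^{1+v}$. Since $\gamma(1+v)>1$, (1.2) bounds $t$ from below. Consequently, all nonzero singular values of $J(z)$ are at least some $\sigma_0>0$ independent of $z$.

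Now let $x$ be close to $x^*$, let $z$ be a nearest solution, and put $d=\|x-z\|$. Let $P$ be the orthogonal projector onto $\ker J(z)$. At $y=z+P(x-z)$ we have $\|F(y)\|\le\kappa d^{1+v}$. By (1.2), $\operatorname{dist}(y,X^*)\le d/2$ when $d$ is small. Hence $\|(I-P)(x-z)\|=\|x-y\|\ge d/2$, and

$$\|F(x)\|\ge\sigma_0d/2-\kappa d^{1+v}\ge\sigma_0d/4. \qquad\square$$

In the setting of [1], Theorem 2.3 can therefore be applied with $\gamma=1$, giving order $1+mv$. With a constraint, $\vartheta_m$ is the exact order of Algorithm 2.1 already in the plane.

**Example 2.5.** Let $p=1/\gamma\in(1,1+v)$, and take

$$\Omega=\{(s,t):t\ge|s|^p\},\qquad F(s,t)=(t+|s|^{1+v},0).$$

Then $X^*=\{0\}$ and Assumption 2.2 holds. Let $x_k=(s_0,s_0^p)$ with $s_0>0$ small. We claim that $y_j=(s_j,s_j^p)$ with $s_j\asymp s_0^{\vartheta_j}$, where $\asymp$ means equality up to positive constant factors. The upper bound is (2.3).

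Assume the claim for $j$. The linear model in (2.1) is $t+gs-\tau$, where

$$g=(1+v)s_0^v,\qquad \tau=gs_j-s_j^{1+v}\ge vs_0^vs_j.$$

As $s_0\to0$, the unconstrained minimizer is $(s_j(1+o(1)),o(s_j^p))$, which is infeasible. Thus $y_{j+1}=(s,t)$ lies on the boundary. The model is nonnegative there, since otherwise its zero on the segment to $y_j$ would be a better point. If $s<0$, then $(0,t+gs)$ is feasible, has the same model value and is closer to $y_j$. Hence $s\ge0$ and $s^p+gs\ge\tau$, so that

$$s_{j+1}\ge\min\{(\tau/2)^\gamma,\tau/(2g)\}\ge C^{-1}s_0^{\vartheta_{j+1}}.$$

This proves the claim, and $\|x_{k+1}\|\asymp\|x_k\|^{\vartheta_m}$.

Another method could solve this example by inspecting $\Omega$. The sets constructed next prevent this.

## 3 Lower bounds on the convergence rate

Throughout this section, $0<v\le1$, $1/(1+v)<\gamma<1$ and $p=1/\gamma$.

**Definition 3.1.**

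(a) The class $\mathcal F(\Omega)$ consists of the $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$ with a zero $x^*\in\Omega$ such that

$$\|J(x)\|\le2,\qquad \|J(x)-J(y)\|\le\|x-y\|^v\qquad(x,y\in\mathbb R^n),$$

$$\|x-x^*\|\le\|F(x)\|^\gamma\qquad(x\in\Omega).$$

(b) In iteration $k$, an *$m$-step method* first makes a *full query*, which returns $F$ and $J$ at one point. It then makes $m-1$ *function queries*, which return only $F$, and announces an estimate $\hat x_k$. The query points and estimates may lie anywhere in $\mathbb R^n$. They are arbitrary deterministic functions of $\Omega$ and all earlier answers.

Algorithm 2.1 with a deterministic choice of $\mu_k$ is an $m$-step method, with $\hat x_k=x_{k+1}$.

### 3.1 Construction of $\Omega$ and $F$

Put $M=2m+2$ and write $x=(h,s)\in\mathbb R^M\times\mathbb R^{n-M}$. Our maps have the form

$$F(h,s)=(0,\ s-\Phi(h)). \tag{3.1}$$

Solving (1.1) then means finding where the graph of $\Phi$ meets $\Omega$. To preserve earlier function values, the oracle must tilt this graph in directions that depend on the method. We give $\Omega$ a suitable contact point for every sequence of rounded tilts.

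Fix $\beta\in(1,p)$, $\sigma\in(0,1]$, $Q\ge1$, and positive numbers $e_j$ with

$$e_1=r,\qquad e_{j+1}\le e_j^{1+\sigma}. \tag{3.2}$$

Set $\eta=\frac12\min\{\sigma,p-\beta\}$ and assume that

$$n\ge\left(6+\frac{16(Q+1)}{\eta\sigma}\right)m. \tag{3.3}$$

We always take $r$ sufficiently small. The threshold for $r$ and the constants $C$ depend only on $\gamma,v,\beta,\sigma,Q$ and on the parameters $a,\tilde v$ introduced before Lemma 3.3. They do not otherwise depend on $m$ or $n$. By (3.2), $\sum_{l\ge j}e_l^t\le2e_j^t$ for each of the finitely many fixed exponents $t>0$ used below.

Let $\Xi_j$ be a maximal $e_j^Q$-separated subset of $N(0,2)\subset\mathbb R^M$. Every point of that ball is within $e_j^Q$ of $\Xi_j$. Put $\Lambda_j=\{1,\dots,M\}\times\Xi_j$. Comparing volumes gives

$$|\Lambda_j|\le M(5e_j^{-Q})^M\le e_j^{-(Q+1)M}.$$

The unit ball of $\mathbb R^{n-M-2}$ contains a $t$-separated set of at least $t^{-(n-M-2)}$ points. Lifting them to the unit sphere of $\mathbb R^{n-M-1}$ does not decrease distances. By (3.3), we can therefore assign unit vectors in $\mathbb R^{n-M-1}$ to the elements of $\Lambda_j$ with pairwise distances at least $e_j^{\eta\sigma/4}$.

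A *branch* is a sequence $\omega=((i_j,\xi_j))_{j\ge1}$ with $(i_j,\xi_j)\in\Lambda_j$. We call $j$ the *level*. Let $\zeta_j$ be the unit vector assigned to $(i_j,\xi_j)$, and let $u_1,\dots,u_M$ be the standard basis of $\mathbb R^M$. Starting from $h_0=0$ and $\pi_0=0$, define

$$h_j=h_{j-1}+e_ju_{i_j},\qquad \pi_j=\pi_{j-1}+e_j^\eta\zeta_j,\qquad \psi_j=(\pi_j,1),$$

$$b_j=e_j^\beta(-\zeta_j,\ \pi_j^T\zeta_j),\qquad \ell_j(h)=1+\frac{\xi_j^T(h-h_j)}{e_j},\qquad T_j=\sum_{l\le j}b_l\ell_l.$$

The points $h_j$ and $\psi_j$ have limits $h_\omega$ and $\psi_\omega$, with $\|\psi_\omega\|\le2$. Moreover,

$$\begin{gathered}\psi_j^Tb_j=0,\qquad \|b_j\|\le2e_j^\beta,\qquad \|\psi_\omega-\psi_j\|\le2e_{j+1}^\eta,\\ \|h_\omega-h_j\|\le2e_{j+1},\qquad |\ell_j(h_\omega)-1|\le\tfrac12.\end{gathered} \tag{3.4}$$

Call the norm of the linear part of an affine map its *slope*. The slope of $b_j\ell_j$ is at most $4e_j^{\beta-1}$. Hence $T_j$ converges to an affine map $T_\omega$ of slope at most $8r^{\beta-1}$, and $\|T_\omega(h_\omega)\|\le6r^\beta$. Define

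$$z_\omega=(h_\omega,T_\omega(h_\omega)),\qquad L_\omega(h,s)=s-T_\omega(h),\qquad \Omega=\overline{\operatorname{conv}}\{z_\omega:\omega\text{ a branch}\}.$$

Then $\Omega$ is a compact convex subset of $N(0,2r)$.

**Lemma 3.2.** *For every branch $\omega$ and every $x\in\Omega$,*

$$\|L_\omega(x)\|\ge2\|x-z_\omega\|^p.$$

**Proof.** Since $\|\psi_\omega\|\le2$, it suffices to prove

$$\psi_\omega^TL_\omega(x)\ge4\|x-z_\omega\|^p. \tag{3.5}$$

The points satisfying (3.5) form a closed convex set containing $z_\omega$. We may thus assume that $x=z_{\omega'}$, where $\omega'$ first differs from $\omega$ at level $j$. Primes mark the objects belonging to $\omega'$. We have

$$L_\omega(z_{\omega'})=\sum_{l\ge j}b_l'\ell_l'(h_{\omega'})-\sum_{l\ge j}b_l\ell_l(h_{\omega'}). \tag{3.6}$$

The points $h_\omega$, $h_{\omega'}$ and $h_l$, $l\ge j$, are all within $2e_j$ of $h_{j-1}$. In particular, $|\ell_l(h_{\omega'})|\le9e_j/e_l$ for $l\ge j$. By (3.4), the norm of (3.6) is at most $Ce_j^\beta$. Together with the slope bound for $T_\omega$, this gives

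$$\|z_{\omega'}-z_\omega\|\le Ce_j. \tag{3.7}$$

Because $\pi'_{j-1}=\pi_{j-1}$,

$$\psi_j^Tb_j'=e_j^\beta(\pi_j'-\pi_j)^T\zeta_j'=\tfrac12e_j^{\beta+\eta}\|\zeta_j'-\zeta_j\|^2\ge\tfrac12e_j^{\beta+\eta+\eta\sigma/2}.$$

Also, $|\psi_\omega^Tb_l|=|(\psi_\omega-\psi_l)^Tb_l|\le4e_{l+1}^\eta e_l^\beta$. Multiplying (3.6) by $\psi_\omega^T$ now yields

$$\psi_\omega^TL_\omega(z_{\omega'})\ge\tfrac14e_j^{\beta+\eta+\eta\sigma/2}-Ce_{j+1}^\eta e_j^\beta-Ce_{j+1}^\beta-Ce_j\sum_{l\ge j}e_{l+1}^\eta e_l^{\beta-1}.$$

Each subtracted term is at most $Ce_j^{\beta+\eta+\eta\sigma}$, by (3.2) and $\beta\sigma\ge2\eta\ge\eta+\eta\sigma$. For small $r$, therefore,

$$\psi_\omega^TL_\omega(z_{\omega'})\ge\tfrac18e_j^{\beta+3\eta/2}\ge\tfrac18r^{-\eta/2}e_j^p.$$

With (3.7), this proves (3.5). □

We next construct maps $\Phi$ whose tangent map at $h_\omega$ is $T_\omega$. Fix an integer $a\ge1$ and a number $\tilde v>v$. Put

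$$j_k=(k-1)a+1,\qquad I_k=\{j_k+1,\dots,j_{k+1}\},\qquad \rho_k=e_{j_k},\qquad B_k=N(h_{j_k},\rho_k/4).$$

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Set $\chi_k(h)=\chi(\|h-h_{j_k}\|/\rho_k)$. Since $3e_{j_k+1}\le\rho_k/8$,

$$B_{k+1}\cup\{h_\omega\}\cup\{h_j:j\ge j_k\}\subset N(h_{j_k},\rho_k/8). \tag{3.8}$$

**Lemma 3.3.** *Let $\omega$ be a branch, and let $\varphi_j:\mathbb R^M\to\mathbb R$, $j\ge2$, be affine. Suppose that, for all $k$ and all $j\in I_k$,*

$$e_j^\beta\le\rho_k^{1+\tilde v},\qquad e_j^Q\le\rho_{k+1}^{1+\tilde v}, \tag{3.9}$$

$$\varphi_j(h_j)=1,\qquad e_j^\beta\|\nabla\varphi_j\|\le3\rho_k^{\tilde v},\qquad \|e_j\nabla\varphi_j-\xi_j\|\le e_j^Q. \tag{3.10}$$

*Define $S_1=T_1$, $S_{k+1}=T_{j_k}+\sum_{j\in I_k}b_j\varphi_j$, and*

$$\Phi=S_1+\sum_{k\ge1}\Big(\chi_k\,(T_{j_k}-S_k)+\sum_{j\in I_k}\chi_k\,b_j\varphi_j\Big). \tag{3.11}$$

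*Then the map (3.1) belongs to $\mathcal F(\Omega)$, with $x^*=z_\omega$.*

**Proof.** The function $\varphi_j-\ell_j$ vanishes at $h_j$ and has slope at most $e_j^{Q-1}$. By (3.9) and $\beta>1$, the affine map

$$S_{k+1}-T_{j_{k+1}}=\sum_{j\in I_k}b_j(\varphi_j-\ell_j)$$

has slope at most $C\rho_{k+1}^{1+\tilde v}$. Its values on the unit ball obey the same bound. In particular, $S_k\to T_\omega$.

Combining this with (3.8)–(3.10), we see that

$$S_{k+1}-S_k=(T_{j_k}-S_k)+\sum_{j\in I_k}b_j\varphi_j$$

has slope at most $C\rho_k^{\tilde v}$ and norm at most $C\rho_k^{1+\tilde v}$ on $B_k$. The $k$th summand in (3.11) is $g_k=\chi_k(S_{k+1}-S_k)$. The first two derivatives of $\chi_k$ have operator norms at most $C/\rho_k$ and $C/\rho_k^2$ in every dimension. Hence

$$\|g_k\|\le C\rho_k^{1+\tilde v},\qquad \|g_k'\|\le C\rho_k^{\tilde v},\qquad \|g_k''\|\le C\rho_k^{\tilde v-1}.$$

The Hölder constant of order $v$ of $g_k'$ is therefore at most $C\rho_k^{\tilde v-v}$. Thus (3.11) converges in $C^1$. For small $r$, both the norm and the Hölder constant of $\Phi'$ are at most $1$. This gives the required bounds on $J$.

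By (3.8) and induction, $S_1+\sum_{l<k}g_l=S_k$ on $B_k$, which is a neighborhood of $h_\omega$. Letting $k\to\infty$ shows that $\Phi$ and $T_\omega$ have the same value and derivative at $h_\omega$. So $F(z_\omega)=0$, and Lemma 3.2 gives, for $x\in\Omega$,

$$\|F(x)\|\ge\|L_\omega(x)\|-\|x-z_\omega\|^{1+v}\ge\|x-z_\omega\|^p.$$

The last step uses $p<1+v$ and $\|x-z_\omega\|\le1$. □

The oracle selects its branch by the following lemma.

**Lemma 3.4.** *Let $h_{j-1}$ and a set $Y\subset\mathbb R^M$ of at most $m+1$ points be given. One can choose $i_j$ and an affine function $f_j$ such that*

$$f_j(h_j)=1,\qquad f_j=0\text{ on }Y,\qquad \|\nabla f_j\|\le\sqrt2/e_j.$$

*In particular, every point of $Y$ is at distance at least $e_j/\sqrt2$ from $h_j$.*

**Proof.** Let $P$ project orthogonally onto the orthogonal complement of $\{y-h_{j-1}:y\in Y\}$. Its trace is at least $M/2$, so $\|Pu_i\|^2\ge1/2$ for some $i$. Take $i_j=i$ and

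$$f_j(h)=\frac{(Pu_i)^T(h-h_{j-1})}{e_j\|Pu_i\|^2}. \qquad\square$$

### 3.2 Optimal order and the ceiling on Jacobian reuse

**Theorem 3.5.** *Let $m\ge1$ and $\theta>\vartheta_m$. There are $n_0$ and $r_0>0$, depending only on $\gamma,v,m,\theta$, such that the following holds. For every $n\ge n_0$ and $0<r\le r_0$, there is a compact convex set $\Omega\subset N(0,2r)\subset\mathbb R^n$ on which every $m$-step method satisfies, for some $F\in\mathcal F(\Omega)$,*

$$\|\hat x_k-x^*\|\ge\tfrac12\,r^{\theta^k}\qquad\text{for all }k\ge1. \tag{3.12}$$

**Proof.** *Scales.* Choose $\tilde\gamma\in(\gamma,1)$ and $\tilde v>v$ so that the sequence $\tilde\vartheta_j$ obtained from (1.3) with these parameters satisfies $\tilde\vartheta_m\le\theta$. Take $a=m$, $\beta=1/\tilde\gamma$ and $Q=(1+\tilde v)\theta$. Define

$$e_1=r,\qquad e_j^\beta=\rho_k^{\tilde v}e_{j-1}\quad(j\in I_k). \tag{3.13}$$

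Then $e_{j_k+i}=\rho_k^{\tilde\vartheta_i}$ for $0\le i\le m$. Since $\tilde\vartheta_i$ increases strictly, (3.2) holds with some $\sigma\in(0,1]$ independent of $r$. Moreover, $\rho_{k+1}\ge\rho_k^\theta$. Together with (3.13), this gives (3.9). Choose $n_0$ by (3.3), and let $\Omega$ be the set of Section 3.1. It does not depend on the method.

*The oracle.* Number the queries $1,2,\dots$, and let $q_j$ be the $h$-component of query $j$. The full queries are those numbered $j_k$. When query $j$ is posed, apply Lemma 3.4 with $Y$ consisting of $q_{j-m+1},\dots,q_j$ and the $h$-component of the latest estimate. Points that do not yet exist are omitted. This determines $i_j$, $h_j$ and $f_j$.

For $j=1$, choose any $\xi_1\in\Xi_1$. For $j\in I_k$, put

$$\varphi_j=\begin{cases}1,&j=j_k+1,\\ f_{j-1}/f_{j-1}(h_j),&j>j_k+1.\end{cases}$$

Here $f_{j-1}(h_j)\ge1-\sqrt2e_j/e_{j-1}\ge1/2$. Thus $\|\nabla\varphi_j\|\le3/e_{j-1}$ and $\|e_j\nabla\varphi_j\|\le2$. Let $\xi_j$ be a point of $\Xi_j$ nearest to $e_j\nabla\varphi_j$. By (3.13), condition (3.10) holds.

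Answer query $j$ using (3.1), keeping in (3.11) only the terms defined so far. These are $S_1$, the terms $\chi_k(T_{j_k}-S_k)$ with $j_k\le j$, and the terms containing $b_l\varphi_l$ with $l\le j$. Continuing indefinitely produces a branch $\omega$ and, by Lemma 3.3, a map $F\in\mathcal F(\Omega)$.

*Consistency.* We check that every answer agrees with this $F$.

Case 1: $j=j_k$. All omitted terms are supported in the closed ball $B_k$. Lemma 3.4 gives $q_j\notin B_k$, so both the value and the Jacobian were correct.

Case 2: $j_k<j<j_{k+1}$. For $j<l\le j_{k+1}$, the function $\varphi_l$ is a multiple of $f_{l-1}$. It vanishes at $q_j$ because $l-m\le j\le l-1$. All other omitted terms are supported in $B_{k+1}$. This ball excludes $q_j$, since $q_j$ belongs to the set $Y$ used at level $j_{k+1}$. The value was therefore correct.

*The error.* The $h$-component of $\hat x_k$ also belongs to the set $Y$ used at level $j_{k+1}$. Lemma 3.4 and (3.8) give

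$$\|\hat x_k-z_\omega\|\ge\Big(\frac1{\sqrt2}-\frac18\Big)\rho_{k+1}\ge\tfrac12r^{\theta^k}. \qquad\square$$

The same $F$ serves for all $k$, so (3.12) bounds the asymptotic R-order on a single finite-dimensional problem by $\theta$. For $m=2$, Theorems 2.3 and 3.5 identify the exponent $\gamma(v+\gamma+\gamma v)$ of [1] as the best dimension-independent order for (1.1).

In the next theorem, the constants do not depend on $m$.

**Theorem 3.6.** *Let $\theta>\vartheta_\infty$. There are $C_0,r_0>0$, depending only on $\gamma,v,\theta$, such that the following holds. Whenever $1\le m\le n/C_0$ and $0<r\le r_0$, there is a compact convex set $\Omega\subset N(0,2r)\subset\mathbb R^n$ on which every $m$-step method satisfies (3.12) for some $F\in\mathcal F(\Omega)$.*

**Proof.** Since $\vartheta_\infty=v/(p-1)>1$, we can choose $\beta\in(1,p)$ and $\tilde v>v$ with

$$1<\tilde\theta:=\frac{\tilde v}{\beta-1}\le\theta.$$

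Take $a=1$, $Q=1+\tilde v$, $\sigma=\min\{1,\tilde\theta-1\}$, $e_1=r$ and $e_{k+1}=e_k^{\tilde\theta}$. Now $j_k=k$, $\rho_k=e_k$, and

$$e_{k+1}^\beta=e_k^{\tilde v}e_{k+1}. \tag{3.14}$$

Thus (3.2) and (3.9) hold. None of these parameters depends on $m$. Let $C_0$ be the coefficient in (3.3), and let $\Omega$ be the set of Section 3.1.

The oracle now fixes one level per iteration. When the $k$th full query is posed, apply Lemma 3.4 at level $k$. Let $Y$ consist of the $h$-components of that query and, if $k\ge2$, of $\hat x_{k-1}$ and the $m-1$ function queries of iteration $k-1$.

Choose $\xi_1$ arbitrarily. For $k\ge2$, put $\varphi_k=f_k$, and let $\xi_k$ be a point of $\Xi_k$ nearest to $e_k\nabla f_k$. Since $\|e_k\nabla f_k\|\le\sqrt2$, (3.14) gives (3.10). Answer all $m$ queries of iteration $k$ using the terms of (3.11) defined so far, including $\chi_k(T_k-S_k)$. Lemma 3.3 again produces a map $F\in\mathcal F(\Omega)$.

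The terms omitted in iteration $k$ are $\chi_kb_{k+1}f_{k+1}$ and terms supported in $B_{k+1}$. They vanish near the full query, whose $h$-component lies outside $B_k$. The $h$-components of the function queries belong to the set $Y$ used at level $k+1$. Hence $f_{k+1}$ vanishes at them, and they lie outside $B_{k+1}$. All answers therefore agree with $F$.

As before, $\|\hat x_k-z_\omega\|\ge e_{k+1}/2\ge r^{\theta^k}/2$. □

The restriction $m\le n/C_0$ has the right order of magnitude. The proof of Theorem 2.3 remains valid if $J_k$ is perturbed by $O(\|F_k\|^{\gamma v})$, and forward differences with a small increment achieve this accuracy. Every $n+1$ additional function values can thus replace a full query and multiply the order by $\vartheta_1>1$.

Finally, we count Jacobians without prescribing a pattern of evaluations. Fix a sufficiently small $R=R(\gamma,v)>0$. Let $K(\varepsilon)$ be the least $K$ for which there is a finite $m$ with the following property: for every $n$ and every closed convex $\Omega\subset N(0,R)\subset\mathbb R^n$, some deterministic method finds a point within $\varepsilon$ of $x^*$ for all $F\in\mathcal F(\Omega)$, using at most $K$ Jacobians and $m$ function values in total. The number $m$ may depend arbitrarily on $\varepsilon$.

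**Corollary 3.7.** *If $0<v\le1$ and $1/(1+v)<\gamma<1$, then*

$$\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{\log\log(1/\varepsilon)}=\frac1{\log\big(\gamma v/(1-\gamma)\big)}.$$

**Proof.** For the upper bound, fix $l\ge1$. Every $x_1\in\Omega$ has $\|F_1\|\le4R$, so Theorem 2.3 applies to the one-step algorithm. After a bounded number of iterations, it also applies to the $l$-step algorithm. Its constants are uniform in $n$, $\Omega$ and $F$. By (2.2),

$$K(\varepsilon)\le\frac{\log\log(1/\varepsilon)}{\log\vartheta_l}+O(1).$$

Let $\varepsilon\to0$ and then $l\to\infty$.

For the lower bound, fix $\theta>\vartheta_\infty$ and put $r=\min\{r_0,R/2\}$, with $r_0$ from Theorem 3.6. Take $m$ as in the definition of $K(\varepsilon)$, and $n\ge C_0(m+1)$. Precede the method by one full query, treat each Jacobian evaluation as a full query, and add queries whose answers are ignored. This gives an $(m+1)$-step method whose estimate $\hat x_{K(\varepsilon)+1}$ is the original output. Theorem 3.6 implies

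$$\varepsilon\ge\tfrac12r^{\theta^{K(\varepsilon)+1}}.$$

Since $r$ is independent of $m$ and $\varepsilon$, we can take logarithms twice, let $\varepsilon\to0$, and then let $\theta\downarrow\vartheta_\infty$. □

For $\gamma=1$, the same definition gives $K(\varepsilon)\le1$. Indeed, put $t=(2R)^v$ and repeat (2.1) with the fixed Jacobian $J_1$ and $\lambda=t^2$. Comparison with $x^*$ gives $\|F(y_{j+1})\|\le2\sqrt2\,t\|F(y_j)\|$, which is linear convergence for small $R$.

## 4 Conclusion

For $1/(1+v)<\gamma<1$, the exponent $\gamma(v+\gamma+\gamma v)$ of [1] improves to $1+2v$ for unconstrained equations with a suitable LM parameter. For equations with general convex constraints, it is the best dimension-independent order of any deterministic two-step method in the sense of Definition 3.1. Further steps with the same Jacobian give exactly the orders $\vartheta_m$, which stay below $\gamma v/(1-\gamma)$.

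The lower bounds use specially constructed convex sets, whose dimension grows as $\theta$ approaches the optimal order. They leave open the exact optimum in a fixed dimension, the case of polyhedral constraints, and the power of randomized methods.
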